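# Likelihood ratio tests of arbitrary linear hypotheses in sparse random graph models: noncentral limits, power and optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Li, Xu, Yang and Zhu proved Wilks-type theorems for two particular null hypotheses in the β-model and the Bradley–Terry model. We find the limiting behavior of the likelihood ratio statistic for every linear hypothesis, with any number $r$ of constraints, under the null and under alternatives. In a β-model with edge probabilities bounded away from one, we only require the smallest expected degree to be much larger than $r^{1/2}\log n$. The approximating law is a noncentral chi-square. Its noncentrality is the squared Fisher distance between the null space and the true parameter shifted by a bias vector, and this vector is the same for all hypotheses. The theorem contains the earlier ones. It also shows that the Wilks phenomenon can fail for a single constraint in a dense Erdős–Rényi graph. Translating the null space by an estimate of the bias restores the chi-square limit and gives a test with the exact local minimax power. The results extend to general logistic designs, including sparse comparison graphs.

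## 1 Introduction

In the β-model [Chatterjee et al. (2011)], each of $n$ nodes carries a parameter $\beta_i$, and the edges $a_{ij}$ of an undirected graph are independent with
$$\operatorname{logit}\mathbb P(a_{ij}=1)=\beta_i+\beta_j .$$
In the Bradley–Terry model [Bradley and Terry (1952)], comparisons among $n$ items are independent with
$$\operatorname{logit}\mathbb P(i\text{ beats }j)=\beta_i-\beta_j .$$
In both models the dimension grows with $n$, so the theorem of Wilks (1938) does not apply to the likelihood ratio test (LRT).

Yan et al. (2025) studied the specified null $\beta_i=\beta_i^0$, $i\le r$, and the homogeneous null $\beta_1=\dots=\beta_r$. Let $T$ be twice the log-likelihood ratio, and let $1/b_n$ and $1/c_n$ be the smallest and largest edge variances. Their main theorem states that $(T-r)/(2r)^{1/2}$ is asymptotically standard normal in the β-model. For the two nulls it assumes, respectively,
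$$b_n^5/c_n^2=o\{r^{1/2}/(\log n)^2\},\qquad b_n^{15}/c_n^9=o\{r^{1/2}/(\log n)^3\}.\tag{1}$$
Either condition forces the expected degrees to exceed $n^{5/6}$.

Many hypotheses have neither form. One may ask whether two groups of nodes have the same average parameter, or whether the parameters are linear in some nodal covariates. One would also like to know the power of the test, and whether another test does better. We obtain the following answers.

- **Every linear hypothesis, true or false.** The statistic $T$ is approximately $\chi_r^2(\lambda_n)$, with an explicit noncentrality $\lambda_n$ and a bound in Kolmogorov distance. The Wilks phenomenon holds exactly when $\lambda_n=o(r^{1/2})$ (Theorem 1).
- **The earlier theorem and its limits.** A condition weaker than (1) gives the Wilks phenomenon for all linear hypotheses (Corollary 1). This condition is sharp up to a logarithm. In an Erdős–Rényi graph of density $0.1$, the 5% test of a true value of $\sum_i\beta_i$ has limiting size 47% (Corollary 2).
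- **A corrected test and its optimality.** A translation of the null space removes the bias, even at polylogarithmic degrees (Theorem 2). The corrected test attains the local minimax power, including the constant (Theorem 3).
- **General designs.** The same theorems hold for the Bradley–Terry model on incomplete comparison graphs and for other logistic models (Theorem 4).

The main obstacle is that a general constraint can add up small errors from all $n$ coordinates of the maximum likelihood estimator (MLE). In sparse graphs no expansion of fixed order is accurate enough. We continue the MLE to a holomorphic function of the degree sequence and prove a dimension-free variance bound for each of its Taylor terms. The terms of high order then act only through their means.

### 1.1 Related work

Besides Yan et al. (2025), the closest work is Nandy and Bhattacharya (2023). For the simple null in graph and hypergraph β-models with bounded parameters, they derived the null law, the local power and the minimax detection rate. For graphs, our results allow composite nulls and sparsity, and they identify the minimax power itself.

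Portnoy (1988) proved a Wilks theorem for simple nulls in exponential families of growing dimension. For the simple null in logistic regression, Chardon et al. (2026) gave worst-case quantile bounds. They also showed that Portnoy's dimension threshold is sharp for Gaussian designs at the origin. Sur et al. (2019) found a rescaled chi-square limit when the dimension is proportional to the sample size. Normal limits for single parameters or pairwise differences in sparse graphs appear in Gao et al. (2023), Han et al. (2026) and Feng et al. (2026).

The noncentrality under the null is an incidental parameter effect. Such effects, and corrections for them, are known for finite-dimensional targets in stratified, panel and dense network models [Sartori (2003), Fernández-Val and Weidner (2016), Graham (2017), Jochmans and Otsu (2019)]. The leading term of our bias vector is that of Cox and Snell (1968). Our estimate of the full vector is a Taylor series version of iterated bias correction [Hall and Martin (1988), Jiao and Han (2020), Koltchinskii (2022)].

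Sections 2 and 3 state the results for the two models. Section 4 gives examples, Section 5 discusses open points, and Section 6 contains the proofs.

## 2 Wilks-type theorems for the β-model

Index the $N=n(n-1)/2$ pairs of nodes by $e=\{i,j\}$. Let $p=n$, and let $x_e\in\mathbb R^p$ have ones in positions $i,j$ and zeros elsewhere. Throughout, $\beta$ is the true parameter. Put $\mu(t)=1/\{1+\exp(-t)\}$, $\pi_e=x_e^\top\beta$ and $v_e=\mu'(\pi_e)$. The degree sequence, the log-likelihood and the Fisher information are
$$d=\sum_ea_ex_e,\qquad \ell(\gamma)=\gamma^\top d-\sum_e\log\{1+\exp(x_e^\top\gamma)\},\qquad V=(v_{ij})=\sum_ev_ex_ex_e^\top .$$
Write $|u|_V^2=u^\top Vu$, and let $\hat\beta$ be the MLE.

Let $\Theta_0\subset\mathbb R^p$ be any affine subspace of codimension $r\in\{1,\dots,p\}$. We test $H_0:\beta\in\Theta_0$ with
$$T=2\Big\{\sup_{\mathbb R^p}\ell-\sup_{\Theta_0}\ell\Big\}.$$
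All of $\beta$, $\Theta_0$ and $r$ may depend on $n$. With $k=\lceil\log N\rceil+2$, define
$$h_n=\max_ex_e^\top V^{-1}x_e,\qquad \kappa_n=\max_e\sum_fv_f|x_e^\top V^{-1}x_f|,\qquad \tau_n=\kappa_n^2h_nk\,r^{1/2}.\tag{2}$$
Thus $\tau_n$ depends on the hypothesis only through $r$. Recall that $b_n=\max_e1/v_e$ and $c_n=\min_e1/v_e$, and let $d_{\min}=\min_i\mathbb Ed_i$.

**Lemma 1.** Let $n\ge4$.

(a) We have $h_n\le2b_n/(n-2)$ and $\kappa_n\le6b_n/c_n$.

(b) If all edge probabilities are at most $1-c$ and $d_{\min}\ge c^{-3}$, then $h_n\le6/(c^3d_{\min})$ and $\kappa_n\le6/c^2$.

In case (b) with $c$ fixed, $\tau_n\to0$ whenever $d_{\min}\gg r^{1/2}\log n$, however heterogeneous the degrees are.

We next define the bias vector. The map $\gamma\mapsto\mathbb E_\gamma d$ is a diffeomorphism onto an open set. Let $F$ be its inverse, so that $\hat\beta=F(d)$ when the MLE exists. For a smooth function $g$ on this open set, put
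$$(\mathcal B_lg)(s)=\sum_{j=2}^l\frac1{j!}\,\mathbb E_{F(s)}\big\{\nabla^jg(s)[d-s,\dots,d-s]\big\}.$$
This is the Taylor approximation of order $l$ to the bias of $g(d)$. The bias vector and its leading term are
$$\eta=(\mathcal B_kF)(\mathbb Ed),\qquad \eta_2=(\mathcal B_2F)(\mathbb Ed)=-\frac12V^{-1}\sum_e\mu''(\pi_e)(x_e^\top V^{-1}x_e)\,x_e.\tag{3}$$
Define
$$\lambda_n=\min_{\gamma\in\Theta_0}|\beta+\eta-\gamma|_V^2,\qquad \lambda_n^*=\min_{\gamma\in\Theta_0}|\beta-\gamma|_V^2 .$$
Fix $\alpha\in(0,1)$. Let $\chi^2_{r,\alpha}$ be the upper $\alpha$-quantile of $\chi_r^2$, and put $\Pi_r(\lambda)=\mathbb P\{\chi_r^2(\lambda)>\chi^2_{r,\alpha}\}$.

**Theorem 1.** Suppose that $\tau_n\to0$. The parameter $\beta$ need not lie in $\Theta_0$.

(a) If $\lambda_n\le Ar^{1/2}$ for a constant $A$, then
$$\sup_x\big|\mathbb P(T\le x)-\mathbb P\{\chi_r^2(\lambda_n)\le x\}\big|\le C_A\tau_n^{1/8},$$
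where $C_A$ depends only on $A$.

(b) If $\lambda_n/r^{1/2}\to\infty$, then $(T-r)/r^{1/2}\to\infty$ in probability.

(c) In all cases, $\mathbb P(T>\chi^2_{r,\alpha})=\Pi_r(\lambda_n)+o(1)$. Moreover,
$$\sup_x|\mathbb P(T\le x)-\mathbb P(\chi_r^2\le x)|\to0\tag{4}$$
if and only if $\lambda_n=o(r^{1/2})$.

To apply the theorem we need the size of $\eta$.

**Lemma 2.** If $\kappa_n^2h_nk\to0$, then
$$\max_e|x_e^\top\eta|\lesssim\kappa_nh_nk,\qquad |\eta|_V^2\lesssim ph_nk,\qquad |\eta-\eta_2|_V\lesssim\omega_n:=\kappa_n^2p^{1/2}(h_nk)^{3/2}.$$

**Corollary 1.** Suppose that one of the following holds:

(i) $\Theta_0$ is arbitrary and $b_n^3/c_n^2=o(r^{1/2}/\log n)$;

(ii) the constraints involve $O(r)$ nodes and $b_n^4/c_n^3=o[n/\{r^{1/2}(\log n)^2\}]$.

Then $\tau_n\to0$ and $\lambda_n^{1/2}-(\lambda_n^*)^{1/2}=o(r^{1/4})$. In particular, (4) holds under $H_0$.

Since $b_n\ge c_n\ge4$, each condition in (1) implies (i). Hence Theorem 1 of Yan et al. (2025) extends to every linear hypothesis, under a weaker condition. Their two nulls also fall under (ii), which contains their Theorem 2 on fixed $r$. When $b_n\asymp c_n$, condition (ii) allows any degree variances much larger than $r^{1/2}(\log n)^2$.

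In general the bias has to be removed. When the MLE exists, define
$$\hat\eta=\sum_{i=1}^k(-1)^{i-1}(\mathcal B_k^iF)(d),\qquad T^*=2\Big\{\ell(\hat\beta)-\sup_{\Theta_0+\hat\eta}\ell\Big\}.$$
Otherwise put $T^*=0$. The same $\hat\eta$ serves for all hypotheses.

**Theorem 2.** Suppose that $\tau_n\to0$.

(a) If $\kappa_n^2h_nk^3\to0$, then Theorem 1 holds with $(T^*,\lambda_n^*)$ in place of $(T,\lambda_n)$. In particular, $T^*$ satisfies (4) under every true linear hypothesis.

(b) If instead $\omega_n\to0$, the same holds for the simpler choice $\hat\eta=(\mathcal B_2F)(d)$, with $\tau_n+\omega_n$ in place of $\tau_n$ in the error bound.

The estimate in (b) is the formula for $\eta_2$ evaluated at $\hat\beta$. In the setting of Lemma 1(b), the extra conditions hold when $d_{\min}\gg(\log n)^3$ for (a), and when $d_{\min}\gg n^{1/3}\log n$ for (b).

We now turn to optimality. Let $\beta\in\Theta_0$, let $A$ be a constant, and let $0<\lambda_n^0\le Ar^{1/2}$. Consider the local alternatives
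$$\mathcal A_n=\Big\{\gamma:\ |\gamma-\beta|_V^2\le Ar^{1/2},\ \min_{\gamma_0\in\Theta_0}|\gamma-\gamma_0|_V^2\ge\lambda_n^0\Big\}.$$

**Theorem 3.** Suppose that $\tau_n\to0$ at $\beta$.

(a) Every test $\varphi_n$ with $\mathbb E_\beta\varphi_n\le\alpha+o(1)$ satisfies
$$\inf_{\gamma\in\mathcal A_n}\mathbb E_\gamma\varphi_n\le\Pi_r(\lambda_n^0)+o(1).$$

(b) Under the conditions of Theorem 2, the test $T^*>\chi^2_{r,\alpha}$ attains this bound. Under those of Corollary 1, so does the ordinary LRT.

## 3 Wilks-type theorems for the Bradley–Terry model

The definitions in Section 2 make sense for any vectors $x_e$, and so do the main results.

**Theorem 4.** Let $x_1,\dots,x_N$ be any vectors spanning $\mathbb R^p$, and let the $a_e$ be independent Bernoulli variables with means $\mu(x_e^\top\beta)$. Then Theorems 1 and 2, Lemma 2, Theorem 3(a), and the assertion of Theorem 3(b) about $T^*$ all hold.

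For the Bradley–Terry model, let $e$ run over the individual comparisons. A comparison of $i$ with $j$ has $x_e^\top\gamma=\gamma_i-\gamma_j$. We fix $\gamma_1=0$, so $p=n-1$.

Suppose that $i$ and $j$ are compared $k_{ij}$ times and that the comparison graph is connected. Put $w_{ij}=k_{ij}\mu'(\beta_i-\beta_j)$, $w_i=\sum_jw_{ij}$ and $w_{\min}=\min_iw_i$. Let $g_n$ be the second smallest eigenvalue of the normalized Laplacian with weights $w_{ij}$.

**Lemma 3.** (a) If $1\le k_{ij}\le K$ for all $i\ne j$, then $h_n\le2b_n/n$ and $\kappa_n\le2Kb_n/c_n$.

(b) In general, $h_n\le2/(g_nw_{\min})$ and $\kappa_n\lesssim g_n^{-1}\log(\sum_iw_i/w_{\min})$.

For example, take bounded parameters and a simple comparison graph with $g_n$ bounded away from zero. Then Theorem 1 applies once the minimum degree is much larger than $r^{1/2}(\log n)^3$. Sparse comparisons were left open by Yan et al. (2025).

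In case (a) with $K$ fixed, Corollary 1 and the last assertion of Theorem 3 hold as stated. The proofs below cover both models. This contains Theorems 3 and 4 of Yan et al. (2025).

**Remark 1.** For fixed $s\ge2$, Corollary 1(ii) gives the limit $\chi^2_{s-1}$ under the null $\beta_i=\beta_i^0$, $2\le i\le s$. Yan et al. (2025) argue informally, with simulations, that this null has no chi-square limit. A check supports the chi-square limit. The null $\beta_2=\beta_3=0$ says that three items have equal merits, and $T$ does not depend on the reference item. With a fourth item as reference, their own Theorem 4 gives $\chi_2^2$.

## 4 Numerical results and examples

### 4.1 Failure of the Wilks phenomenon in Erdős–Rényi graphs

**Corollary 2.** In the β-model, let all $\beta_i$ equal $\beta_0$, with $q=\mu(2\beta_0)\le1/2$. Let $H_0$ be a true hypothesis with $r$ constraints, one of which is $\sum_i\beta_i=n\beta_0$. If $nq\gg r^{1/2}\log n+(\log n)^{3/2}$, then $\tau_n\to0$ and
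$$\lambda_n=\frac{\{1-2q+o(1)\}^2}{2q(1-q)}.$$

For $r=1$ and fixed $q$, this gives the following limits for the 5% test. They are computed from the formula, not simulated.

| $q$ | 0.5 | 0.3 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|---|
| noncentrality | 0 | 0.38 | 1.13 | 3.56 | 8.53 |
| size of the LRT | 0.05 | 0.09 | 0.19 | 0.47 | 0.83 |

If $qr^{1/2}\to0$, the size tends to one. For $q\le1/3$, (4) holds if and only if $qr^{1/2}\to\infty$. Condition (i) of Corollary 1 reads $qr^{1/2}\gg\log n$ here, so it is sharp up to the logarithm.

### 4.2 The factor $r^{1/2}$ in $\tau_n$

Compare each of $r$ items $M$ times with a reference item, and test the true hypothesis $\beta=0$. Then $h_n=4/M$ and $\kappa_n=1$, and $\eta=0$ by symmetry. If $t_1,\dots,t_r$ are independent averages of $M$ random signs, then
$$T\overset{d}{=}M\sum_i\{(1+t_i)\log(1+t_i)+(1-t_i)\log(1-t_i)\}\ge\sum_iM(t_i^2+t_i^4/6).$$
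Let $M\asymp r^{1/2}\to\infty$. The last summands have mean at least $1+1/(6M)$, variance tending to 2, and bounded third moments. The central limit theorem gives $\liminf\mathbb P(T>r)>1/2$, so (4) fails although $\lambda_n=0$. Thus the condition $\tau_n\to0$ in Theorem 4 cannot be relaxed to $\kappa_n^2h_nr^{1/2}=O(1)$.

## 5 Discussion

When $\tau_n\to0$, one vector $\eta$ determines the size and power of the LRT for every linear hypothesis. The specified and homogeneous nulls behave well because they involve only about $r$ of its coordinates.

Several questions remain. We do not claim that the exponent $1/8$ or the logarithmic factors are optimal. The regime $h_nr^{1/2}\gtrsim1$ is not covered, and Section 4.2 shows that it needs a further correction. Finally, the full estimate $\hat\eta$ is a finite explicit expression, but we have no fast algorithm for it. The version in Theorem 2(b) needs only one matrix inversion.

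## 6 Appendix

Sections 6.2–6.4 treat the general model, and so they also prove Theorem 4. We drop the subscript $n$ and put $\epsilon=(hk)^{1/2}$, so that $\tau=\kappa^2\epsilon^2r^{1/2}$. We may assume that $\tau$ is below any given constant. Lemmas 2 and 4–7 need only that $\kappa\epsilon$ is small. The constants $C$, and those implied by $\lesssim$, are absolute, except that they may depend on $A$ or $K$ where these appear.

All definitions are equivariant under linear reparametrization. In Sections 6.1–6.4 we therefore replace $x_e$ by $V^{-1/2}x_e$ and assume $V=I$. Let $P$ be the orthogonal projection of rank $r$ such that $\Theta_0=\{\gamma:P\gamma=P\gamma_0\}$, where $\gamma_0\in\Theta_0$. Put $\bar a_e=a_e-\mathbb Ea_e$ and $z=\sum_e\bar a_ex_e$, so that $\operatorname{Cov}z=I$.

On $\mathbb C^p$, let $|y|$ be the Euclidean norm, let $\|y\|=\max_e|x_e^\top y|$, and let $B_\rho=\{y:\|y\|<\rho\}$. For complex $y$ and $c_e$,
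$$\sum_ev_e|x_e^\top y|^2=|y|^2,\qquad \Big|\sum_ev_ec_ex_e\Big|^2\le\sum_ev_e|c_e|^2,\qquad \Big\|\sum_ev_ec_ex_e\Big\|\le\kappa\max_e|c_e|.\tag{5}$$
The second relation follows from the first by duality, and the third follows from (2). Taking $c_e=x_e^\top y$ shows that $\kappa\ge1$. We also use
$$|x_e|^2\le h,\qquad \|y\|\le h^{1/2}|y|,\qquad \sum_ev_e|Px_e|^2=r,\qquad h\ge p/N.$$

Let $g$ be a scalar- or vector-valued holomorphic function on $B_\rho$. Write $g_j$ for its homogeneous Taylor term of degree $j$ at zero, and $[g]_\rho$ for the supremum over $B_\rho$ of the Euclidean operator norm of $\nabla g$. If $g$ is bounded by $L$ in some norm, Cauchy's inequality on complex lines bounds $g_j(y)$ by $L(\|y\|/\rho)^j$ in that norm. Applying this to $\nabla g$ gives, for all $y\in\mathbb C^p$ and $j\ge1$,
$$|\nabla g_j(y)|\le[g]_\rho(\|y\|/\rho)^{j-1},\qquad |g_j(y)|\le[g]_\rho\,|y|\,(\|y\|/\rho)^{j-1}.\tag{6}$$

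We use two standard inequalities [Boucheron et al. (2013)]. By Bernstein's inequality, a sum of independent centered variables bounded by $b$, with total variance $\sigma^2$, has $L^q$ norm at most $C(\sigma q^{1/2}+bq)$. By the Efron–Stein inequality,
$$\operatorname{Var}g(z)\le\sum_ev_e\,\mathbb E\max_\pm|g(z\pm x_e)-g(z)|^2.\tag{7}$$

### 6.1 Proof outline of Theorems 1–4

We write $\hat\beta-\beta=z+W(z)$ with $W$ holomorphic. After projection by $P$, the terms of $W$ of degree three or more are nearly constant (Lemmas 6 and 7). The statistic is a convex function of $P(\hat\beta-\gamma_0)$, and we expand this function without locating the restricted MLE (Lemma 8). This proves Theorem 1. For Theorem 2 we show that $\mathcal B_k$ contracts holomorphic functions (Lemma 9). Theorem 3 follows from a comparison with the Gaussian shift experiment.

### 6.2 Proofs for Theorem 1

**Lemma 4.** Let $\xi_e$ be independent centered complex variables with $|\xi_e|\le8/\epsilon$ and $\mathbb E|\xi_e|^2\le64v_e$. Put $\zeta=\sum_e\xi_ex_e$. Then $\|\zeta\|$ and $\|P\zeta\|$ have $L^{4k}$ norms at most $C_1\epsilon$, for an absolute constant $C_1$.

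*Proof.* The sum $x_f^\top P\zeta$ has variance at most $64h$ and terms bounded by $8h/\epsilon$. Its $L^{4k}$ norm is therefore at most $C\{(hk)^{1/2}+hk/\epsilon\}\lesssim\epsilon$. The maximum over $f$ costs a factor $N^{1/(4k)}\le2$. The same argument applies with $I$ in place of $P$. ∎

Define $E_n=\{\max(\|z\|,\|Pz\|)\le3C_1\epsilon\}$. Markov's inequality gives $\mathbb P(E_n^c)\le2\cdot3^{-4k}\le h$. For a random vector $X$, write $\|X\|_*=(\mathbb E|X|^2\mathbf 1_{E_n})^{1/2}$.

For complex $t$ with $|t|\le1/4$, the identity $\mu(\pi_e+t)=\mu(\pi_e)\exp(t)/[1+\mu(\pi_e)\{\exp(t)-1\}]$ gives
$$|\mu(\pi_e+t)|\le2\mu(\pi_e),\qquad |1-\mu(\pi_e+t)|\le2\{1-\mu(\pi_e)\}.\tag{8}$$
Hence $|\mu'(\pi_e+t)|\le4v_e$. By Cauchy's inequality, $\mu''(\pi_e+t)$ and $\mu'''(\pi_e+t)$ are $O(v_e)$ for $|t|\le1/8$.

**Lemma 5.** Let $\delta=c_0/\kappa$, where $c_0\le1/16$ is a small absolute constant. The function $u(y)=F(\mathbb Ed+y)-\beta$ is defined for all real $y\in B_\delta$ and extends holomorphically to $B_\delta$. With $W(y)=u(y)-y$,
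$$\|u(y)\|\le2\|y\|,\qquad \|W(y)\|\lesssim\kappa\|y\|^2,\qquad [u]_\delta\le2,\qquad [W]_\delta\lesssim\delta .$$
Moreover $W_0=W_1=0$ and $W_2(y)=-\frac12\sum_e\mu''(\pi_e)(x_e^\top y)^2x_e$.

*Proof.* Put $\phi_e(t)=\mu(\pi_e+t)-\mu(\pi_e)-v_et$, so that $|\phi_e'(t)|\lesssim v_e|t|$ for $|t|\le1/8$. The equation defining $u$ is
$$u=y-\sum_e\phi_e(x_e^\top u)x_e.$$
By (5), for small $c_0$ the right side is a $1/2$-contraction of $\{\|u\|\le2\delta\}$ into itself, and it sends $0$ to $y$. Its iterates are holomorphic in $y$, are real for real $y$, and converge uniformly. This gives the extension, the first two bounds and the Taylor terms.

Differentiation gives $\nabla u=\{I+\sum_e\phi_e'(x_e^\top u)x_ex_e^\top\}^{-1}$. By (5), the sum has operator norm $O(\delta)$. This gives the last two bounds. ∎

On $E_n$ the MLE therefore exists and equals $\beta+z+W(z)$. The next lemma is the main tool. For a scalar polynomial $g$, define
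$$\Omega_e(g,y)=\sup_{t\in\mathbb C,\,|t|\le16}|g(y+tx_e)-g(y)-t\,x_e^\top\nabla g(y)|.$$

**Lemma 6.** Let $g:B_\rho\to\mathbb C$ be holomorphic, and let $L=[g]_\rho$.

(a) For every $j\ge1$, $\{\sum_ev_e|\nabla g_{j+1}(x_e)|^2\}^{1/2}\le L\epsilon^{-1}(C\epsilon^2/\rho)^j$.

(b) For $\zeta$ as in Lemma 4 and $1\le j\le k$, $\{\mathbb E\sum_ev_e\Omega_e(g_j,\zeta)^2\}^{1/2}\lesssim h^{1/2}L(C\epsilon/\rho)^{j-1}$.

(c) For $1\le j\le k$, $\{\operatorname{Var}g_j(z)\}^{1/2}\lesssim L(C\epsilon/\rho)^{j-1}$.

*Proof.* (a) Let the $\xi_e$ be independent, each uniform on the circle of radius $1/\epsilon$ with probability $v_e\epsilon^2$ and zero otherwise. Lemma 4 applies to them. By rotation invariance, distinct monomials in the $\xi_e$ are orthogonal. The coefficient of $\xi_e^j$ in $\nabla g_{j+1}(\zeta)$ is $\nabla g_{j+1}(x_e)$. For $j\le k$, (6) therefore gives
$$\epsilon^{2-2j}\sum_ev_e|\nabla g_{j+1}(x_e)|^2\le\mathbb E|\nabla g_{j+1}(\zeta)|^2\le L^2(C_1\epsilon/\rho)^{2j}.$$
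For $j>k$, use (6) directly, with $\|x_e\|\le h\le\epsilon^2$ and $\sum_ev_e\le N\le4^j$.

(b) Fix $\zeta$ and put $\tilde g=g_j(\zeta+\cdot)$. By (6), $[\tilde g]_\epsilon\le L\{(\|\zeta\|+\epsilon)/\rho\}^{j-1}$. Euler's identity for homogeneous polynomials gives
$$\Omega_e(g_j,\zeta)\le\sum_{i\ge1}16^{i+1}|\tilde g_{i+1}(x_e)|\le h^{1/2}\sum_{i\ge1}16^{i+1}|\nabla\tilde g_{i+1}(x_e)|.$$
Apply (a) to $\tilde g$ with radius $\epsilon$, and use Minkowski's inequality. This yields
$$\Big\{\sum_ev_e\Omega_e(g_j,\zeta)^2\Big\}^{1/2}\le h^{1/2}[\tilde g]_\epsilon\sum_{i\ge1}16^{i+1}\epsilon^{-1}(C\epsilon)^i\lesssim h^{1/2}[\tilde g]_\epsilon .$$
Now take $L^2$ norms and use Lemma 4.

(c) We have $|g_j(z\pm x_e)-g_j(z)|\le|x_e^\top\nabla g_j(z)|+\Omega_e(g_j,z)$. Insert this in (7), and use (5), (6), Lemma 4 and part (b). ∎

**Lemma 7.** Let $g:B_{\delta/2}\to\mathbb C^p$ be holomorphic, and let $L=[g]_{\delta/2}$. For $1\le j\le k$,
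$$|\mathbb Eg_j(z)|\le Lp^{1/2}(C\kappa\epsilon)^{j-1},\qquad \mathbb E|P\{g_j(z)-\mathbb Eg_j(z)\}|^2\lesssim L^2r(C\kappa\epsilon)^{2j-2}.\tag{9}$$
For $i\in\{1,3\}$,
$$\Big\|P\Big\{\sum_{j\ge i}g_j(z)-\sum_{j=i}^k\mathbb Eg_j(z)\Big\}\Big\|_*\lesssim Lr^{1/2}(\kappa\epsilon)^{i-1}.\tag{10}$$

*Proof.* The first bound follows from (6), Lemma 4, the Cauchy–Schwarz inequality and $\mathbb E|z|^2=p$. For the second, apply Lemma 6(c) to the coordinates of $g$ in an orthonormal basis of the range of $P$.

Summing a geometric series handles the terms $j\le k$ in (10). On $E_n$, the other terms have total norm at most $2L|z|(C\kappa\epsilon)^k\lesssim L|z|(\kappa\epsilon)^2/N$, because $k-2\ge\log N$. Since $p\le N$, (10) follows. ∎

*Proof of Lemma 2.* We have $\eta=\sum_{j=2}^k\mathbb EW_j(z)$ and $\eta_2=\mathbb EW_2(z)$. Lemma 5 and Cauchy's inequality give $\|W_j(y)\|\lesssim\kappa\delta^2(\|y\|/\delta)^j$. Hence $\|\eta\|\lesssim\kappa\epsilon^2$ by Lemma 4. By (9), $|\eta|\lesssim p^{1/2}\epsilon$, and the terms with $j\ge4$ contribute $O(\kappa^2p^{1/2}\epsilon^3)$.

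By independence, $\mathbb EW_3(z)=\sum_e(\mathbb E\bar a_e^3)W_3(x_e)$, and $|\mathbb E\bar a_e^3|\le v_e$. Let $c$ be a unit vector and $g=c^\top W$. Lemma 6(a) gives
$$|c^\top\mathbb EW_3(z)|\le\sum_ev_e|x_e|\,|\nabla g_3(x_e)|\lesssim p^{1/2}\delta\epsilon^{-1}(\epsilon^2/\delta)^2\lesssim\kappa p^{1/2}\epsilon^3.$$
This proves the bound on $\eta-\eta_2$. ∎

Put $U=P\{W_2(z)-\eta_2\}$. Lemma 7 applied to $W$ shows that, on $E_n$,
$$P(\hat\beta-\beta)=Pz+P\eta+U+R_0,\qquad \mathbb E|U|^2\lesssim r\epsilon^2,\qquad \|R_0\|_*\lesssim\tau.\tag{11}$$
Lemma 6(a) with $j=1$, applied to $r$ orthonormal coordinates of $W$, also gives
$$\sum_ev_e|PW_2(x_e)|^2\lesssim rh\epsilon^2.\tag{12}$$
On $E_n$, and for $y$ in the range of $P$, define the convex functions
$$D(\Delta)=2\{\ell(\hat\beta)-\ell(\hat\beta-\Delta)\},\qquad \Lambda(y)=\inf\{D(\Delta):P\Delta=y\}.$$
Off $E_n$, their values may be chosen arbitrarily.

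**Lemma 8.** Let $\bar\tau\ge\tau$. Let $m$ be a deterministic vector and $R$ a random vector, both in the range of $P$, with $|m|^2\le Ar^{1/2}$ and $\|R\|_*\lesssim\bar\tau$. Then the Kolmogorov distance between $\Lambda(Pz+m+U+R)$ and $\chi_r^2(|m|^2)$ is $O(\bar\tau^{1/8})$.

*Proof.* We use only that $\kappa\epsilon^2r^{1/2}\le\bar\tau$. So we write $\tau$ for $\bar\tau$ and assume it is small. Put $y'=m+U+R$, $y=Pz+y'$, $y_e=x_e^\top y$, $\hat u=\hat\beta-\beta$ and $\hat\pi_e=x_e^\top\hat\beta$.

By (11), $\|U+R\|_*^2\lesssim\tau r^{1/2}$. Hence the event
$$E_n'=E_n\cap\{|U+R|\le r^{1/4},\ |Pz|^2\le r/\tau\}$$
has probability $1-O(\tau)$. On this event, $|y'|\lesssim r^{1/4}$ and $\|y\|\lesssim\tau^{1/2}$. Moreover, by (5),
$$S:=\sum_ev_ey_e^2(\epsilon^2+y_e^2)\lesssim\epsilon^2(|Pz|^2+|y'|^2)+h|y'|^4\lesssim\epsilon^2(|Pz|^2+r).$$
In particular $hS\lesssim\epsilon^4r/\tau\le\tau$ there.

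Call $X$ *negligible* if $\mathbb E|X|\mathbf 1_{E_n'}\lesssim(\tau r)^{1/2}$. Both $\kappa\epsilon^2r$ and $\epsilon r^{3/4}$ are at most $(\tau r)^{1/2}$. In particular, $S$ is negligible. Steps 1–3 show that $\Lambda(y)-|Pz+m|^2$ is negligible.

*Step 1. We show that $0\le D(y)-\Lambda(y)\lesssim S$ on $E_n'$.* The likelihood equations give
$$\nabla D(y)=2\sum_e\{\mu(\hat\pi_e)-\mu(\hat\pi_e-y_e)\}x_e=2y+2\sum_ev_ec_ex_e,\qquad |c_e|\lesssim|y_e|(\epsilon+|y_e|).$$
Thus $|(I-P)\nabla D(y)|\le CS^{1/2}$ by (5).

If $|w|\le1/(4h^{1/2})$, then $\|\hat u-y-w\|\le1/2$. Since $|(\log\mu')'|\le1$, this implies $\nabla^2D(y+w)\succeq I$. For such $w$ with $Pw=0$,
$$D(y+w)\ge D(y)-CS^{1/2}|w|+|w|^2/2 .$$
Because $hS$ is small, the right side exceeds $D(y)$ when $|w|=1/(4h^{1/2})$. By convexity, the infimum defining $\Lambda(y)$ is attained inside this ball. It is therefore at least $D(y)-C^2S/2$.

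*Step 2. We expand $D(y)$.* Define the symmetric trilinear form
$$\Gamma(a,b,c)=\sum_e\mu''(\pi_e)(x_e^\top a)(x_e^\top b)(x_e^\top c).$$
By (5), $|\Gamma(a,b,c)|\le\|a\||b||c|$. Taylor's formula gives
$$D(y)=2\sum_ey_e^2\int_0^1(1-t)\mu'(\hat\pi_e-ty_e)\,dt=|y|^2+\Gamma(\hat u,y,y)-\tfrac13\Gamma(y,y,y)+O(S).$$
In the cubic terms, replace $\hat u$ by $z$ and then $y$ by $Pz$. On $E_n'$ the error is at most a constant times
$$\kappa\epsilon^2|y|^2+\epsilon|y'|(|Pz|+|y'|)+h^{1/2}|y'|^3,$$
which is negligible. Next,
$$|y|^2=|Pz+m|^2+2(Pz)^\top U+2(Pz)^\top R+2m^\top(U+R)+|U+R|^2 .$$
The last three terms are negligible, by the Cauchy–Schwarz inequality and the bounds on $\|R\|_*$ and $\|U+R\|_*$. What remains is the cubic polynomial
$$G(z)=2(Pz)^\top U+\Gamma(z,Pz,Pz)-\tfrac13\Gamma(Pz,Pz,Pz),$$
in which $2(Pz)^\top U=-\Gamma(Pz,z,z)-2(Pz)^\top\eta_2$.

*Step 3. We show that $G(z)$ is negligible.* By independence,
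$$\mathbb EG(z)=\sum_e(\mathbb E\bar a_e^3)\big\{2(Px_e)^\top PW_2(x_e)+\Gamma(x_e,Px_e,Px_e)-\tfrac13\Gamma(Px_e,Px_e,Px_e)\big\}.$$
We have $\|x_e\|,\|Px_e\|\le h$ and $\sum_ev_e|Px_e|^2=r$. Together with (12), these give $|\mathbb EG(z)|\lesssim\epsilon^2r$.

For the variance, put $\bar z=\max(\|z\|,\|Pz\|)$. Differentiation gives $|\nabla G(z)|\le2|U|+C\bar z|Pz|$. Now expand $G(z\pm x_e)$ and consider the terms of degree at least two in $x_e$. One is $-\Gamma(Pz,x_e,x_e)=2z^\top PW_2(x_e)$. Each of the others has one argument $Px_e$ and a second argument $x_e$ or $Px_e$. Each is therefore $O\{(\bar z+h)h^{1/2}|Px_e|\}$. By (7) and (5),
$$\operatorname{Var}G(z)\lesssim\mathbb E|U|^2+\mathbb E\bar z^2|Pz|^2+\sum_ev_e|PW_2(x_e)|^2+hr\,\mathbb E(\bar z+h)^2 .$$
For a real unit vector $c$ we have $\mathbb E(c^\top z)^4\le3+h$, so $\mathbb E|Pz|^4\le4r^2$. Lemma 4, (11) and (12) now give $\operatorname{Var}G(z)\lesssim\epsilon^2r\le\tau r$. Thus $G(z)$ is negligible.

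*Step 4. We show that $|Pz+m|^2$ is within $O(h^{1/8})$ of $\chi^2_r(|m|^2)$ in Kolmogorov distance.* For $r=1$ this follows from the Berry–Esseen theorem, because $\sum_ev_e|c^\top x_e|^3\le h^{1/2}$ for a unit vector $c$.

For $r\ge2$, the law $\chi_r^2(|m|^2)$ is a mixture of the laws $\chi^2_{r+2j}$, $j\ge0$. Its density is therefore $O(r^{-1/2})$. We use Lindeberg's method for multilinear forms, as in Rotar' (1979). With $P_{ef}=x_e^\top Px_f$,
$$\Big|P\sum_e\xi_ex_e+m\Big|^2=Q(\xi)+\sum_eP_{ee}(\xi_e^2-v_e),$$
where
$$Q(\xi)=r+|m|^2+\sum_{e\ne f}P_{ef}\xi_e\xi_f+2\sum_e(x_e^\top m)\xi_e .$$
Let the $\xi_e$ be independent, each equal to $\bar a_e$ or distributed as $N(0,v_e)$. In both cases $\mathbb E|\xi_e|^3\le v_e$ and $\mathbb E\xi_e^4\le v_e$. If all are Gaussian, the left side has law $\chi_r^2(|m|^2)$. The diagonal sum is always centered, with variance at most $hr$.

The function $Q$ is affine in $\xi_e$, with slope $Q_e=2\sum_{f\ne e}P_{ef}\xi_f+2x_e^\top m$. Since $\sum_fv_fP_{ef}^2=P_{ee}$ and $P_{ef}^2\le hP_{ee}$, the sum over $f$ has fourth moment at most $4P_{ee}^2$. Therefore
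$$\sum_ev_e\mathbb E|Q_e|^3\lesssim\sum_ev_e(P_{ee}^{3/2}+|x_e^\top m|^3)\le h^{1/2}(r+|m|^3)\lesssim h^{1/2}r .$$
Smooth the indicator of a half-line over a length $tr^{1/2}$, and replace the variables one at a time. Their first two moments agree, so the total error is $O(h^{1/2}/t^3)$. By the density bound and Chebyshev's inequality, the smoothing and the diagonal sums cost $O(t+h/t^2)$. The choice $t=h^{1/8}$ proves the claim.

*Step 5. We combine the steps.* By Steps 1–3 and Markov's inequality, $\Lambda(y)$ and $|Pz+m|^2$ differ by at most $\tau^{1/4}r^{1/2}$, except with probability $O(\tau^{1/4})$. An interval of this length has $\chi_r^2(|m|^2)$-probability $O(\tau^{1/8})$, including when $r=1$. Step 4 and $h\le\tau$ finish the proof. ∎

*Proof of Theorem 1.* On $E_n$ we have $T=\Lambda\{P(\hat\beta-\gamma_0)\}$. By (11), this equals $\Lambda(Pz+m+U+R_0)$, where $m=P(\beta+\eta-\gamma_0)$ and $|m|^2=\lambda_n$. Part (a) is now Lemma 8.

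For (b), fix $A\ge1$. Put $y_0=Pz+U+R_0$ and $y_A=y_0+(Ar^{1/2}/\lambda_n)^{1/2}m$. By Lemma 8 and Chebyshev's inequality,
$$\Lambda(y_0)\le r+Ar^{1/2}/2<\Lambda(y_A)$$
with probability at least $1-C/A-o(1)$, where $C$ is absolute. For large $n$, the point $y_A$ lies on the segment from $y_0$ to $y_0+m$. On the displayed event, convexity gives $\Lambda(y_0+m)\ge\Lambda(y_A)$. Since $A$ is arbitrary, (b) follows.

For (c), pass to subsequences on which $\lambda_n/r^{1/2}\to c\in[0,\infty]$ and $r$ is constant or tends to infinity. When $r\to\infty$ and $c<\infty$, the variable $\{\chi_r^2(\lambda_n)-r\}/(2r)^{1/2}$ tends to $N(c/\sqrt2,1)$. Both assertions then follow from (a) and (b). ∎

### 6.3 Proofs for Theorem 2

We regard functions of $s$ as functions of $y=s-\mathbb Ed$.

**Lemma 9.** Let $2\le l\le k$ and $C\epsilon\le\sigma<\rho\le\delta$, with $C$ large enough. If $g$ is holomorphic on $B_\rho$, then $\mathcal B_lg$ extends holomorphically to $B_\rho$, and
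$$[\mathcal B_lg]_{\rho-\sigma}\le(C\epsilon/\sigma)^2[g]_\rho .$$

*Proof.* It suffices to treat scalar $g$. Put $L=[g]_\rho$.

*Step 1. The extension.* Define
$$M_{e,j}(t)=\theta(1-\theta)^j+(1-\theta)(-\theta)^j,\qquad \theta=\mu(\pi_e+t).$$
For real $t$ these are the central moments of a Bernoulli variable. We have $M_{e,0}=1$ and $M_{e,1}=0$. For $j\ge2$, (8) gives $|M_{e,j}(t)|\le4v_e2^j$ when $|t|\le1/4$. Hence $|M_{e,j}'(t)|\le32v_e2^j$ when $|t|\le1/8$.

Let $q$ be a polynomial and $t=(t_e)$. Define $\mathcal E_tq$ by expanding $q(\sum_e\xi_ex_e)$ and replacing each monomial $\prod_e\xi_e^{j_e}$ by $\prod_eM_{e,j_e}(t_e)$. Let $q_y$ be the sum of the Taylor terms of $g(y+\cdot)$ of degrees $2,\dots,l$. For real $y$,
$$\mathcal B_lg(y)=\mathcal E_{t(y)}q_y,\qquad t_e(y)=x_e^\top u(y).$$
On $B_\rho$ we have $|t_e(y)|\le2\delta\le1/8$, and the right side is holomorphic.

*Step 2. For complex $t$, the functional $\mathcal E_t$ is still an expectation.* Put $c_{e,j}=M_{e,j}(t_e)/(v_e8^j)$, so that $\sum_{j\ge2}|c_{e,j}|\le1/3$. Then
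$$\frac1{2\pi}\Big\{1+2\operatorname{Re}\sum_{j\ge2}c_{e,j}\exp(-\mathrm ij\vartheta)\Big\}$$
is a probability density on $[0,2\pi]$. Independently over $e$, let $\xi_e=8\exp(\mathrm i\vartheta_e)$ with probability $v_e$, where $\vartheta_e$ has this density. Let $\xi_e=0$ otherwise. Then $\mathbb E\xi_e^j=M_{e,j}(t_e)$ for all $j\ge0$. Thus $\mathcal E_tq=\mathbb Eq(\zeta)$ with $\zeta=\sum_e\xi_ex_e$, and Lemma 4 applies to $\zeta$.

*Step 3. The derivative.* Fix $y\in B_{\rho-\sigma}$ and a unit vector $c\in\mathbb C^p$. Take $\zeta$ from Step 2 with $t=t(y)$. Then
$$\partial_c\mathcal B_lg(y)=\mathbb E(\partial_cq_y)(\zeta)+\sum_e\{\partial_ct_e(y)\}\frac{\partial}{\partial t_e}\mathcal E_tq_y,\tag{13}$$
where $\partial_c$ acts on $y$. The polynomial $\partial_cq_y$ consists of the Taylor terms of degrees $2,\dots,l$ of $(\partial_cg)(y+\cdot)$. This function is bounded by $L$ on $B_\sigma$. The first term of (13) is therefore at most $L\sum_{j\ge2}(C_1\epsilon/\sigma)^j\lesssim L(\epsilon/\sigma)^2$ in modulus.

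For the second term, write $q_y\{\zeta+(w-\xi_e)x_e\}=\sum_iq_{e,i}w^i$. The coefficients $q_{e,i}$ do not involve $\xi_e$. Subtracting an affine function of $w$ does not change those with $i\ge2$. Cauchy's inequality on $|w|=8$ therefore gives $|q_{e,i}|\le8^{-i}\Omega_e(q_y,\zeta)$ for $i\ge2$. Hence
$$\Big|\frac{\partial}{\partial t_e}\mathcal E_tq_y\Big|=\Big|\sum_{i\ge2}M_{e,i}'(t_e)\,\mathbb Eq_{e,i}\Big|\le3v_e\,\mathbb E\Omega_e(q_y,\zeta).$$
Also $\sum_ev_e|\partial_ct_e(y)|^2=|\partial_cu(y)|^2\le4$. Apply the Cauchy–Schwarz inequality, and then Lemma 6(b) to $g(y+\cdot)$ on $B_\sigma$. The second term of (13) is at most a constant times
$$h^{1/2}L\sum_{j\ge2}(C\epsilon/\sigma)^{j-1}\lesssim L\epsilon^2/\sigma\le L(\epsilon/\sigma)^2 .$$
This proves the lemma. ∎

*Proof of Theorem 2.* (a) The operator $\mathcal B_k$ annihilates affine functions. Hence $\hat\eta=H(z)$ on $E_n$, where $H=\sum_{i=1}^k(-1)^{i-1}\mathcal B_k^iW$. By assumption, $\kappa k\epsilon\to0$. Applying Lemma 9 $i$ times with $\sigma=\delta/(2i)$ gives
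$$[\mathcal B_k^iW]_{\delta/2}\lesssim\delta(C\kappa i\epsilon)^{2i},\qquad 1\le i\le k .$$
Once $C\kappa k\epsilon\le1/3$, it follows that
$$[H]_{\delta/2}\lesssim\delta(\kappa\epsilon)^2\sum_{i\ge1}i^29^{-i}\lesssim\kappa\epsilon^2,\qquad [\mathcal B_k^kW]_{\delta/2}\lesssim9^{-k}\le N^{-2}.$$
By (9), $|\mathcal B_k^{k+1}W(0)|\lesssim p^{1/2}N^{-2}\le h$. The sum defining $H$ telescopes:
$$H(0)+\mathcal B_kH(0)=\eta+(-1)^{k-1}\mathcal B_k^{k+1}W(0).$$
By (10) with $i=1$,
$$\|P\{H(z)-H(0)-\mathcal B_kH(0)\}\|_*\lesssim\kappa\epsilon^2r^{1/2}\le\tau.\tag{14}$$
Hence $\|P(\hat\eta-\eta)\|_*\lesssim\tau$. On $E_n$,
$$T^*=\Lambda\{P(\hat\beta-\hat\eta-\gamma_0)\}=\Lambda(Pz+m+U+R),$$
where $m=P(\beta-\gamma_0)$ and $R=R_0-P(\hat\eta-\eta)$. Since $|m|^2=\lambda_n^*$, the proof of Theorem 1 applies.

(b) Take $H=\mathcal B_2W$. Lemma 9 gives $[H]_{\delta/2}\lesssim\kappa\epsilon^2$, so (14) holds again. Now $H(0)=\eta_2$, which is within $O(\omega_n)$ of $\eta$ by Lemma 2. Also $|\mathcal B_kH(0)|\lesssim\omega_n$ by (9). Apply Lemma 8 with $\bar\tau=\tau+\omega_n$ and conclude as before. ∎

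### 6.4 Proof of Theorem 3

(a) We use a spherical prior, as in Gaussian testing theory [Ingster and Suslina (2003)]. Write $\lambda=\lambda_n^0$. Let $u$ be uniform on the sphere of radius $\lambda^{1/2}$ in the range of $P$. Then $\beta+u\in\mathcal A_n$ and $\|u\|\le(h\lambda)^{1/2}\to0$.

Put $\Psi(u)=\log\mathbb E_\beta\exp(u^\top z)$. Taylor's formula gives $|\Psi(u)-\lambda/2|\le Y:=C\lambda\|u\|$. The likelihood ratio of the mixture and its Gaussian analogue are
$$\mathcal L=\mathbb E_u\exp\{u^\top z-\Psi(u)\},\qquad \tilde{\mathcal L}=\mathbb E_u\exp(u^\top z-\lambda/2)=f(|Pz|^2),$$
where $f$ is increasing. By Fubini's theorem,
$$\mathbb E_\beta|\mathcal L-\tilde{\mathcal L}|\le\mathbb E_u|1-\exp\{\Psi(u)-\lambda/2\}|\le\mathbb E_u\exp(Y)-1 .$$
The uniform law on the sphere satisfies $\mathbb E_u\exp(x^\top u)\le\exp\{\lambda|x|^2/(2r)\}$. Since $\lambda^3/r\lesssim r^{1/2}$, for $t\ge1$ we get
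$$\mathbb E_u\exp(Y)\le\{\mathbb E_u\exp(tY)\}^{1/t}\le(2N)^{1/t}\exp(Cthr^{1/2}).$$
With $t=k\tau^{-1/2}$, the right side is at most $\exp(C\tau^{1/2})$. Thus $\mathbb E_\beta|\mathcal L-\tilde{\mathcal L}|\to0$.

Let $X\sim\chi_r^2$ and $t_0=f(\chi^2_{r,\alpha})$. The function $f$ is the density of $\chi_r^2(\lambda)$ with respect to $\chi_r^2$. Hence $t_0\le1/\alpha$ and $t_0\alpha+\mathbb E\{f(X)-t_0\}_+=\Pi_r(\lambda)$. Also,
$$\inf_{\mathcal A_n}\mathbb E_\gamma\varphi_n\le\mathbb E_\beta\varphi_n\mathcal L\le t_0\mathbb E_\beta\varphi_n+1-\mathbb E_\beta\min(\mathcal L,t_0).$$
The function $\min(f,t_0)$ is monotone and bounded. Step 4 of Lemma 8 therefore gives $\mathbb E_\beta\min(\mathcal L,t_0)=\mathbb E\min\{f(X),t_0\}+o(1)$. So the right side is at most $\Pi_r(\lambda)+o(1)$.

(b) Take any sequence $\gamma\in\mathcal A_n$, and mark quantities computed at $\gamma$ by a prime. Then
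$$s:=\max_e|v_e'/v_e-1|\lesssim\|\gamma-\beta\|\lesssim\tau^{1/2}/\kappa .$$
Thus $(1-s)I\preceq V'\preceq(1+s)I$ and $h'\le2h$.

Suppose that $V'y=\sum_ev_e'c_ex_e$ with $|c_e|\le1$. Then $y=\sum_e\{v_e'c_e-(v_e'-v_e)x_e^\top y\}x_e$, so (5) gives $\|y\|\le\kappa(1+s+s\|y\|)$. Since $\kappa s\to0$, we get $\kappa'\le3\kappa$. Also $b_n'\asymp b_n$ and $c_n'\asymp c_n$. The assumed conditions therefore hold at $\gamma$.

At $\gamma$ we have $\lambda_n^*\ge(1-s)\lambda_n^0=\lambda_n^0-o(r^{1/2})$. By Theorem 2, or by Theorem 1 and Corollary 1, the power is at least $\Pi_r(\lambda_n^0)+o(1)$. The sequence was arbitrary, so this bound is uniform over $\mathcal A_n$. ∎

### 6.5 Proofs of Lemmas 1 and 3 and the corollaries

We return to the original coordinates. By (2), $\kappa$ is the largest value of $\max_e|x_e^\top u|$ over solutions of $Vu=\sum_fv_fc_fx_f$ with $|c_f|\le1$.

*Proof of Lemma 1.* We first prove a weighted analogue of the bound of Hillar et al. (2012). Suppose that $v_{ij}\ge a\,v_{ii}\nu_j$ for $i\ne j$, where $a>0$ and $\nu$ is a probability vector with all $\nu_j\le1/4$. We claim that
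$$|(Vu)_i|\le v_{ii}\text{ for all }i\quad\Longrightarrow\quad\max_i|u_i|\le3/a.\tag{15}$$
We may assume $u_1=\max_i|u_i|$ and $u_2=\min_{j\ne1}u_j$. Row 1 gives
$$\sum_{j\ne1}(v_{1j}/v_{11})(u_1+u_j)\le1,$$
and in particular $u_1+u_2\le1$. Row 2 then gives
$$\sum_{j\ne2}(v_{2j}/v_{22})(u_1-u_j)\le u_1+u_2+1\le2 .$$
All summands are nonnegative. Adding those with $j\ge3$ gives $2au_1(1-\nu_1-\nu_2)\le3$, which proves (15). It follows that $\kappa\le6/a$ and $h\le6/(a\min_iv_{ii})$.

For (a), take $\nu$ uniform and $a=c_n/b_n$. The bound on $h$ follows from $V\succeq(n-2)I/b_n$.

For (b), put $\theta_i=\exp(\beta_i)$. Then $c^2\theta_i\theta_j\le v_{ij}\le\theta_i\theta_j$ and $v_{ii}\ge c\,d_{\min}$. Take $\nu_j=\theta_j/\sum_i\theta_i$ and $a=c^2$. Then $v_{ij}\ge av_{ii}\nu_j$. Since $v_{ij}\le1/4$, this also gives $\nu_j\le1/(4c^3d_{\min})\le1/4$. ∎

*Proof of Lemma 3.* Let $\mathsf L$ be the $n\times n$ Laplacian with weights $w_{ij}$, and let $\mathsf D=\operatorname{diag}(w_i)$. To bound $\kappa$, it suffices to bound $\max u-\min u$ when $|(\mathsf Lu)_i|\le w_i$ for all $i$.

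(a) Subtract the row at a minimizer of $u$ from the row at a maximizer. This gives $n(\max u-\min u)/b_n\le2Kn/c_n$. The bound on $h$ holds because $\mathsf L\succeq(n/b_n)I$ on $\mathbf 1^\perp$.

(b) The spectral decomposition of $\mathsf D^{-1/2}\mathsf L\mathsf D^{-1/2}$ gives the bound on $h$. For $\kappa$ we use the mixing argument familiar from electrical routing [Kelner and Maymounkov (2011)].

The stochastic matrix $\mathsf Q=I-\mathsf D^{-1}\mathsf L/2$ is reversible for $\nu_i=w_i/\sum_jw_j$. Its nontrivial eigenvalues lie in $[0,1-g_n/2]$. The vector $f=\mathsf D^{-1}\mathsf Lu$ has $\nu$-mean zero and entries in $[-1,1]$. Hence
$$\max_i|(\mathsf Q^tf)_i|\le\min\{1,(1-g_n/2)^t(\min_i\nu_i)^{-1/2}\}.$$
Up to an additive constant, $u=\frac12\sum_{t\ge0}\mathsf Q^tf$. Summing over $t$ gives the bound. ∎

*Proof of Corollary 1, for both models.* Lemmas 1(a) and 3(a) give $\tau\lesssim b_n^3r^{1/2}\log n/(c_n^2n)$. This tends to zero under (i) or (ii). Let $\Delta_n$ be the $V$-distance from $\eta$ to the linear space parallel to $\Theta_0$. Then $|\lambda_n^{1/2}-(\lambda_n^*)^{1/2}|\le\Delta_n$.

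Under (i), Lemma 2 gives $\Delta_n^2\le|\eta|_V^2\lesssim b_n\log n=o(r^{1/2})$.

Under (ii), let $J$ be the set of constrained nodes, and let $\eta_J$ agree with $\eta$ on $J$ and vanish elsewhere. In both models,
$$\max_i|\eta_i|\le\tfrac32\max_e|x_e^\top\eta|\lesssim b_n^2\log n/(c_nn).$$
The vector $\eta-\eta_J$ is parallel to $\Theta_0$. Therefore
$$\Delta_n^2\le|\eta_J|_V^2\lesssim\frac{rn}{c_n}\max_i\eta_i^2\lesssim\frac{rb_n^4(\log n)^2}{c_n^3n}=o(r^{1/2}).$$
Under $H_0$ we have $\lambda_n^*=0$, and (4) follows from Theorem 1(c). ∎

*Proof of Corollary 2.* Put $v=q(1-q)$. Then $V\mathbf 1=2(n-1)v\mathbf 1$, and $\kappa\le6$ by Lemma 1(a). By symmetry and the identity $\sum_ev\,x_e^\top V^{-1}x_e=n$, every $x_e^\top V^{-1}x_e$ equals $h=2/\{(n-1)v\}$. Hence $\tau\to0$. Since $\mu''(\pi_e)=v(1-2q)$, formula (3) gives
$$\eta_2=-\frac{1-2q}{2(n-1)v}\mathbf 1,\qquad |\eta_2|_V^2=\frac n{n-1}\cdot\frac{(1-2q)^2}{2v}.$$
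The space $\Theta_0-\beta$ lies in $\mathbf 1^\perp$, so it is $V$-orthogonal to $\eta_2$. By Lemma 2,
$$\big|\lambda_n^{1/2}-|\eta_2|_V\big|\le|\eta-\eta_2|_V\lesssim(nh)^{1/2}hk^{3/2}=o(v^{-1/2}).$$
This proves the formula for $\lambda_n$. ∎
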